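# Short Convergence Proofs for Corrected Parallel Subgradient-Like Extragradient Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Cui, Cao, Li, Wang and Hu proposed two inertial algorithms for two pseudomonotone variational inequalities and two fixed point problems in a uniformly smooth, $p$-uniformly convex Banach space. Their theorems assert that bounded runs satisfying an asymptotic regularity condition converge to a common solution. The convergence is weak for the first algorithm, provided the duality mapping is weakly sequentially continuous, and strong for the second. We give short proofs of corrected forms of both theorems, based on the three point identity and an elementary lemma on real sequences. The printed theorems are false, as we show by examples. We make three corrections, each supplying something the original proofs already use: one auxiliary point is projected onto the feasible set; one cut is replaced when it is not convex; and, if the feasible set has empty interior, the operators are assumed continuous and pseudomonotone on a neighbourhood of it. All other hypotheses and both conclusions are unchanged.

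**Keywords:** extragradient method; variational inequality; inertial step; Bregman distance; Bregman relatively asymptotically nonexpansive mapping

**MSC:** 47H05; 47H10; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem asks for a point of
$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,v-z\rangle\ge0\ \ \forall v\in C\}.$$
We write $\mathrm{Fix}(S)$ for the fixed point set of $S:C\to C$, and $\to$ and $\rightharpoonup$ for strong and weak convergence.

Korpelevich [2] introduced the extragradient method for monotone Lipschitz operators. Thong and Hieu [3] combined a variant of it with inertia and a fixed point constraint. Lipschitz continuity can be avoided by using a line search to separate the iterate from the solutions, as in He [4], Iusem and Nasri [5] and Reich et al. [6]. Eskandani et al. [7] used such cuts together with a Bregman relatively nonexpansive mapping.

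Ceng et al. [1] then considered two operators and two Bregman relatively asymptotically nonexpansive mappings. Their main results are a weak and a strong convergence theorem [1, Theorems 3.1 and 3.2]. The proofs use thirteen lemmas, gauges of uniform convexity, an auxiliary function $V_{f_p}$, an error bound for the cuts, and Maingé's two-case argument [8].

This article proves both theorems from four short lemmas and uses none of those four devices. Every averaging or projection step is an instance of the three point identity, and adding these instances gives one descent inequality for each algorithm. For strong convergence we examine this inequality along a single subsequence, on which the distance to the expected limit approaches its upper limit.

The closest short arguments known to us treat Halpern iterations without inertia [9–11]. In particular, [10] uses the lemma of Saejung and Yotkaew [12], which packages the case distinction. That approach controls the step from $x_n$ to $x_{n+1}$ along a subsequence, whereas the inertial term here also involves the preceding step. The same issue arises in [1]: the passage to (3.44) there needs $x_{\varphi(n)}-x_{\varphi(n)-1}\to0$, but only $x_{\varphi(n)+1}-x_{\varphi(n)}\to0$ is shown. Our subsequence controls both steps at once.

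The statements in [1] need three corrections.

1. The proof in [1] that the first cut contains the solutions needs the auxiliary point $s_n$ to lie in $C$, which can fail. We project this point onto $C$. Without this, both theorems are false (Example 4.1).
2. Formula (3.9) of [1] and the limit taken in it use pseudomonotonicity and continuity outside $C$. We assume these properties near $C$, and only when $C$ has empty interior. Without this, both theorems are again false (Example 4.2).
3. The first algorithm projects onto a set that is claimed to be convex but need not be. When it is not, we use a convex substitute. We make no claim about nearest points in the nonconvex set, for which [1] defines no projection.

The first and third corrections leave an iteration unchanged whenever the printed point lies in $C$ and the printed set is convex.

Section 2 collects the tools, Section 3 proves the two theorems, and Section 4 gives the counterexamples. The proofs do not depend on Section 4.

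## 2. Preliminaries

Throughout, $E$ is uniformly smooth and $p$-uniformly convex, with $p\ge2$. In particular, $E$ is reflexive. The duality mapping $J:E\to E^*$ is the derivative of $\|\cdot\|^p/p$. It is bijective and uniformly continuous on bounded sets, and $\|Jx\|=\|x\|^{p-1}$. The Bregman distance
$$D(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle Jy,x-y\rangle$$
satisfies, for some constant $c>0$ (see [13]),
$$c\|x-y\|^p\le D(x,y)\le\langle Jx-Jy,x-y\rangle.\tag{2.1}$$
Expanding the definition gives the three point identity [14]
$$D(z,y)+D(y,x)=D(z,x)+\langle Jy-Jx,y-z\rangle.\tag{2.2}$$

If $K$ is nonempty, closed and convex, then $D(\cdot,x)$ has a unique minimizer $y=\Pi_Kx$ on $K$. Its optimality condition and (2.2) give
$$\langle Jy-Jx,y-z\rangle\le0,\qquad D(z,y)+D(y,x)\le D(z,x)\qquad\forall z\in K.\tag{2.3}$$
Hence $\Pi_K$ maps bounded sets to bounded sets.

Write $[x,y]_\beta=J^{-1}(\beta Jx+(1-\beta)Jy)$. For $m=[x,y]_\beta$, apply (2.2) to the triples $(z,m,x)$ and $(z,m,y)$ and average. The pairings cancel, leaving the familiar identity
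$$D(z,m)+\beta D(m,x)+(1-\beta)D(m,y)=\beta D(z,x)+(1-\beta)D(z,y).\tag{2.4}$$

An operator $A$ is *pseudomonotone* on a set if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$ in that set. If $A$ is continuous and pseudomonotone on $C$, we have Minty's description (cf. [15])
$$\mathrm{VI}(C,A)=\{z\in C:\langle Av,v-z\rangle\ge0\ \ \forall v\in C\}.\tag{2.5}$$
Here "$\subset$" is pseudomonotonicity, and "$\supset$" follows by letting $v$ tend to $z$ along a segment. Thus $\mathrm{VI}(C,A)$ is closed and convex.

A mapping $S:C\to C$ is *Bregman relatively asymptotically nonexpansive*, with constants $0\le\theta_n\to0$, if:

- $\mathrm{Fix}(S)\neq\emptyset$, and $D(z,S^nx)\le(1+\theta_n)D(z,x)$ for all $z\in\mathrm{Fix}(S)$, $x\in C$ and $n\ge1$;
- $y_k\in C$, $y_k\rightharpoonup z$ and $y_k-Sy_k\to0$ imply $z\in\mathrm{Fix}(S)$.

The following two facts are standard.

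**Lemma 2.1.** *Let $S$ be such a mapping, and suppose it is uniformly continuous.*

*(i) $\mathrm{Fix}(S)$ is closed and convex.*

*(ii) If $y_n\in C$ and, along a subsequence, $y_n\rightharpoonup z$, $y_n-S^ny_n\to0$ and $S^{n+1}y_n-S^ny_n\to0$, then $z\in\mathrm{Fix}(S)$.*

**Proof.** (i) Closedness is clear. Let $z=\kappa z_1+(1-\kappa)z_2$ with $z_1,z_2\in\mathrm{Fix}(S)$ and $\kappa\in[0,1]$. The function $D(z,\cdot)-\kappa D(z_1,\cdot)-(1-\kappa)D(z_2,\cdot)$ is constant. Comparing its values at $S^nz$ and $z$ gives $D(z,S^nz)=O(\theta_n)$. So $S^nz\to z$, and $Sz=z$ by continuity.

(ii) Along the subsequence, uniform continuity gives $Sy_n-S^{n+1}y_n\to0$. Hence $y_n-Sy_n\to0$. ∎

**Lemma 2.2.** *Let $\{\Gamma_n\}$ be a bounded real sequence with $L=\limsup\Gamma_n$, and let $\sigma_n>0$ with $\sum\sigma_n=\infty$. Then there are $n_1<n_2<\cdots$ such that*
$$\Gamma_{n_k+1}>L-\frac1k\qquad\text{and}\qquad\Gamma_{n_k+1}-\Gamma_{n_k}>-\frac{\sigma_{n_k}}k.\tag{2.6}$$

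**Proof.** Otherwise there are $k$ and $N$ such that, for $n\ge N$, the inequality $\Gamma_{n+1}>L-1/k$ implies $\Gamma_n\ge\Gamma_{n+1}+\sigma_n/k$. There are arbitrarily large $j$ with $\Gamma_j>L-1/k$. Backward induction from such a $j$ gives $\Gamma_N>L-1/k+(\sigma_N+\dots+\sigma_{j-1})/k$, which is impossible for large $j$. ∎

## 3. Main Results

We assume the following throughout this section. Conditions (C1)–(C3) are those of [1], and (C4) is the second correction.

**(C1)** $S_1,S_2:C\to C$ are uniformly continuous and Bregman relatively asymptotically nonexpansive, with constants $\theta_n$ and $\bar\theta_n$ respectively.

**(C2)** $A_1,A_2:E\to E^*$ are uniformly continuous and pseudomonotone on $C$, and $\|A_iz\|\le\liminf\|A_iy_k\|$ whenever $y_k\in C$ and $y_k\rightharpoonup z$.

**(C3)** $\Omega=\bigcap_{i=1}^2\big(\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(S_i)\big)\ne\emptyset$.

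**(C4)** Either $C$ has an interior point, or $A_1,A_2$ are continuous and pseudomonotone on an open set containing $C$.

By (2.5) and Lemma 2.1, $\Omega$ is closed and convex.

Both algorithms use the same cuts. For $i=1,2$, fix $\mu_i>0$, $\lambda_i\in(0,1/\mu_i)$ and $l_i\in(0,1)$. Given $s\in C$, put $y=\Pi_CJ^{-1}(Js-\lambda_iA_is)$. Let $\tau$ be the largest of $1,l_i,l_i^2,\dots$ for which $t=s-\tau(s-y)$ satisfies
$$\langle A_is-A_it,s-y\rangle\le\tfrac{\mu_i}2D(s,y),\tag{3.1}$$
and define the closed convex set
$$H_i(s)=\Big\{v\in C:\langle A_it,s-v\rangle\ge\frac{\tau}{2\lambda_i}D(s,y)\Big\}.$$

**Algorithm 3.1. Initialization:** Take $x_0,x_1\in C$, $\epsilon>0$, $\ell_n>0$ and $\beta_n,\gamma_n\in(0,1)$, with $\liminf\beta_n(1-\beta_n)>0$ and $\liminf\gamma_n(1-\gamma_n)>0$. Assume $\sum\ell_n<\infty$ and $\sum\theta_n<\infty$.

**Iterations:** For $n\ge1$:

*Step 1.* Put $a_n=S_1^nx_n$ and $d_n=\|J(a_n+x_n-x_{n-1})-Ja_n\|$. Choose $\epsilon_n\in[0,\epsilon]$ with $\epsilon_nd_n\le\ell_n$, and set
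$$g_n=[a_n+x_n-x_{n-1},\,a_n]_{\epsilon_n},\qquad m_n=[x_n,g_n]_{\gamma_n},\qquad s_n=\Pi_Cm_n.$$

*Step 2.* Set $w_n=\Pi_{H_1(s_n)}s_n$.

*Step 3.* Set $v_n=[w_n,S_2^nw_n]_{\beta_n}$ and
$$Q_n=\{y\in C:D(y,v_n)\le(1+\bar\theta_n)D(y,w_n)\},$$
$$Q_n'=\{y\in C:D(y,v_n)\le D(y,w_n)+\bar\theta_n^{1/2}\}.$$
Let $K_n$ be the first of the sets $H_2(w_n)\cap Q_n$, $H_2(w_n)\cap Q_n'$, $H_2(w_n)$ that is nonempty and convex. Set $x_{n+1}=\Pi_{K_n}w_n$.

Apart from notation, [1, Algorithm 3.1] is this scheme with $s_n=m_n$ and $K_n=H_2(w_n)\cap Q_n$. The set $Q_n'$ is always convex, since $D(\cdot,v_n)-D(\cdot,w_n)$ is affine. An additive tolerance of this kind was used by Kim and Xu [16].

The next lemma contains everything we need about variational inequalities. Part (i) and the use of the last rejected trial point are standard [1,4,5]. The closing argument with a ball is a variant of the perturbation argument in [1,17,18]; see [19] for a related use of inner points.

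**Lemma 3.1.** *Let $i\in\{1,2\}$.*

*(i) For every $s\in C$, the line search terminates and $\mathrm{VI}(C,A_i)\subset H_i(s)$. In particular, Algorithm 3.1 is well defined.*

*(ii) If $s_k\in C$, $w_k\in H_i(s_k)$, $s_k-w_k\to0$ and $s_k\rightharpoonup z$, then $z\in\mathrm{VI}(C,A_i)$.*

**Proof.** We drop the index $i$.

(i) If $y=s$, then $\tau=1$ is accepted. Otherwise (3.1) holds for small $\tau$ by continuity. By (2.3),
$$\lambda\langle As,y-v\rangle\le\langle Js-Jy,y-v\rangle\qquad\forall v\in C.\tag{3.2}$$
Taking $v=s$ gives $\lambda\langle As,s-y\rangle\ge D(s,y)$. Since $\mu<1/\lambda$, (3.1) yields $\langle At,s-y\rangle\ge D(s,y)/(2\lambda)$. For $z\in\mathrm{VI}(C,A)$ we have $\langle At,t-z\rangle\ge0$, because $t\in C$. Therefore
$$\langle At,s-z\rangle\ge\langle At,s-t\rangle\ge\frac{\tau}{2\lambda}D(s,y).$$

(ii) Let $y_k,\tau_k,t_k$ correspond to $s_k$, and put $r_k=\|s_k-y_k\|$. A uniformly continuous map on a convex set is bounded on bounded subsets, as one sees by subdividing segments. So $As_k$, $y_k$ and $At_k$ are bounded. Since $\tau_k\le1$ and $w_k\in H(s_k)$,
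$$c(\tau_kr_k)^p\le\tau_kD(s_k,y_k)\le2\lambda\|At_k\|\,\|s_k-w_k\|\to0.$$
Thus $r_k\to0$ along the indices with $\tau_k=1$. At the other indices, the trial point $t_k'=s_k-(\tau_k/l)(s_k-y_k)\in C$ was rejected, and $s_k-t_k'\to0$. Along those indices,
$$\tfrac{\mu c}2\,r_k^p\le\|As_k-At_k'\|\,r_k\to0.$$
Hence $r_k\to0$, and (3.2) gives
$$\limsup_k\,\langle As_k,s_k-v\rangle\le0\qquad\forall v\in C.\tag{3.3}$$

The point $z$ lies in $C$. Suppose it is not a solution. By (2.5), some $v\in C$ satisfies $\langle Av,z-v\rangle>0$. If $C$ has interior points, they are dense in $C$ and we take $v$ to be one of them. In either case of (C4), $A$ is then continuous and pseudomonotone on $C\cup B$, where $B$ is a ball of some radius $\rho>0$ about $v$.

Since $s_k\rightharpoonup z$, we can shrink $\rho$ so that $\langle Av',s_k-v'\rangle>0$ for all large $k$, simultaneously for all $v'\in B$. Pseudomonotonicity gives $\langle As_k,s_k-v'\rangle\ge0$. Taking the infimum over $v'\in B$, we obtain
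$$\rho\|As_k\|\le\langle As_k,s_k-v\rangle.$$
By (3.3), $As_k\to0$. Then $Az=0$ by (C2), so $z$ is a solution, a contradiction. ∎

Steps 1 and 2 are shared by both algorithms. We measure their displacements by
$$R_n=\gamma_nD(m_n,x_n)+(1-\gamma_n)\big[D(m_n,g_n)+D(g_n,a_n)\big]+D(s_n,m_n)+D(w_n,s_n).$$

**Lemma 3.2.** *Apply Steps 1 and 2 to a bounded sequence $\{x_n\}\subset C$ with $S_1^{n+1}x_n-S_1^nx_n\to0$.*

*(i) The sequences $\{d_n\}$ and $\{w_n\}$ are bounded, and for each $z\in\Omega$ there is $M>0$ such that*
$$D(z,w_n)+R_n\le D(z,x_n)+M(\theta_n+\epsilon_nd_n).\tag{3.4}$$

*(ii) Along any subsequence on which $R_n\to0$, we have $w_n-x_n\to0$, and all weak cluster points of $x_n$ lie in $\mathrm{VI}(C,A_1)\cap\mathrm{Fix}(S_1)$.*

**Proof.** (i) Since $D(z,a_n)\le(1+\theta_n)D(z,x_n)$, the sequences $a_n$, $d_n$ and $g_n$ are bounded. Also $\|Jg_n-Ja_n\|=\epsilon_nd_n$. So (2.2), (2.4) and (2.3), the last with $z\in H_1(s_n)$, give respectively
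$$\begin{aligned}
D(z,g_n)+D(g_n,a_n)&\le D(z,x_n)+M(\theta_n+\epsilon_nd_n),\\
D(z,m_n)+\gamma_nD(m_n,x_n)+(1-\gamma_n)D(m_n,g_n)&=\gamma_nD(z,x_n)+(1-\gamma_n)D(z,g_n),\\
D(z,w_n)+D(w_n,s_n)+D(s_n,m_n)&\le D(z,m_n).
\end{aligned}$$
Multiply the first line by $1-\gamma_n$ and add the other two. This proves (3.4), which also bounds $w_n$.

(ii) By (2.1), the differences between $x_n,m_n,g_n,a_n,s_n,w_n$ all tend to $0$ along the subsequence. Apply Lemmas 3.1(ii) and 2.1(ii). ∎

**Theorem 3.1.** *Assume (C1)–(C4), and let $J$ be weakly sequentially continuous. Suppose that the sequences of Algorithm 3.1 satisfy $S_1^{n+1}x_n-S_1^nx_n\to0$ and $S_2^{n+1}w_n-S_2^nw_n\to0$. Then $\{x_n\}$ converges weakly to a point of $\Omega$ if and only if it is bounded.*

**Proof.** Weakly convergent sequences are bounded. Conversely, let $\{x_n\}$ be bounded and let $z\in\Omega$. By (2.4), $D(z,v_n)\le(1+\bar\theta_n)D(z,w_n)$. As $w_n$ is bounded, $z\in H_2(w_n)\cap Q_n\cap Q_n'$ for large $n$. For such $n$ we have $z\in K_n\subset Q_n\cup Q_n'$, and (2.3) and (3.4) give
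$$D(z,x_{n+1})+D(x_{n+1},w_n)+R_n\le D(z,x_n)+M(\theta_n+\ell_n).$$
Thus $D(z,x_n)+M\sum_{j\ge n}(\theta_j+\ell_j)$ is eventually nonincreasing. Consequently $D(z,x_n)$ converges, $R_n\to0$ and $D(x_{n+1},w_n)\to0$.

Since $x_{n+1}\in Q_n\cup Q_n'$ for large $n$, also $D(x_{n+1},v_n)\to0$. Hence $v_n-w_n\to0$, and
$$(1-\beta_n)(JS_2^nw_n-Jw_n)=Jv_n-Jw_n\to0.$$
By (2.1), $S_2^nw_n-w_n\to0$. Every weak cluster point of $\{x_n\}$ now lies in $\Omega$: use Lemma 3.2(ii), Lemma 2.1(ii) for $S_2$, and Lemma 3.1(ii) with $x_{n+1}\in H_2(w_n)$.

We finish with Opial's argument [20]. If $z,z'$ are weak cluster points, then $D(z,x_n)-D(z',x_n)$ converges, and hence so does $\langle Jx_n,z-z'\rangle$. By weak sequential continuity of $J$, its limit equals both $\langle Jz,z-z'\rangle$ and $\langle Jz',z-z'\rangle$. So $z=z'$ by (2.1). ∎

We turn to the strongly convergent scheme. With $s_n=m_n$, it is [1, Algorithm 3.2].

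**Algorithm 3.2. Initialization:** Take the data of Algorithm 3.1, a point $u\in E$ and $\alpha_n\in(0,1)$. Replace the two summability assumptions by
$$\ell_n\to0,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\frac{\theta_n+\bar\theta_n}{\alpha_n}\to0,\qquad\sup_n\frac{\epsilon_n}{\alpha_n}<\infty.$$

**Iterations:** Perform Steps 1 and 2, and then set
$$z_n=\Pi_{H_2(w_n)}w_n,\qquad v_n=[z_n,S_2^nz_n]_{\beta_n},\qquad x_{n+1}=\Pi_C[u,v_n]_{\alpha_n}.$$

This algorithm is well defined by Lemma 3.1(i).

**Theorem 3.2.** *Assume (C1)–(C4). Suppose that the sequences of Algorithm 3.2 satisfy $S_1^{n+1}x_n-S_1^nx_n\to0$ and $S_2^{n+1}z_n-S_2^nz_n\to0$. Then $x_n\to\Pi_\Omega u$ if and only if $\{x_n\}$ is bounded.*

**Proof.** Only sufficiency needs proof. Let $\{x_n\}$ be bounded, and put
$$\hat u=\Pi_\Omega u,\qquad\Gamma_n=D(\hat u,x_n),\qquad L=\limsup\Gamma_n,\qquad\sigma_n=\frac{\alpha_n}{1-\alpha_n}.$$

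**Claim 1.** For some $M>0$,
$$\Gamma_{n+1}+T_n\le\Gamma_n+\sigma_n(b_n-\Gamma_{n+1}),\tag{3.5}$$
where
$$\begin{aligned}
T_n&=R_n+D(z_n,w_n)+\beta_nD(v_n,z_n)+(1-\beta_n)D(v_n,S_2^nz_n)+D(x_{n+1},v_n),\\
b_n&=\langle Ju-J\hat u,x_{n+1}-\hat u\rangle+M(\theta_n+\bar\theta_n+\epsilon_nd_n)/\alpha_n.
\end{aligned}$$

Indeed, the optimality condition (2.3) for $x_{n+1}$, followed by (2.1), gives
$$\begin{aligned}
\langle Jx_{n+1}-Jv_n,x_{n+1}-\hat u\rangle&\le\sigma_n\langle Ju-Jx_{n+1},x_{n+1}-\hat u\rangle\\
&\le\sigma_n\big(\langle Ju-J\hat u,x_{n+1}-\hat u\rangle-\Gamma_{n+1}\big).
\end{aligned}$$
By (2.2), (2.4) and (2.3),
$$\begin{aligned}
\Gamma_{n+1}+D(x_{n+1},v_n)&=D(\hat u,v_n)+\langle Jx_{n+1}-Jv_n,x_{n+1}-\hat u\rangle,\\
D(\hat u,v_n)+\beta_nD(v_n,z_n)+(1-\beta_n)D(v_n,S_2^nz_n)&\le(1+\bar\theta_n)D(\hat u,z_n),\\
D(\hat u,z_n)+D(z_n,w_n)&\le D(\hat u,w_n).
\end{aligned}$$
The last line shows that $D(\hat u,z_n)$ is bounded. Adding these relations to (3.4) and using $\sigma_n\ge\alpha_n$ proves (3.5).

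**Claim 2.** $L=0$.

The sequence $b_n$ is bounded and $\sigma_n\to0$. So two consecutive instances of (3.5) give
$$\Gamma_{n+1}+T_n+T_{n-1}\le\Gamma_{n-1}+o(1)\le L+o(1).$$
Take $n_k$ from Lemma 2.2. Passing to a subsequence, which preserves (2.6), assume $x_{n_k}\rightharpoonup\bar x$. Since $\Gamma_{n_k+1}\to L$, both $T_{n_k}$ and $T_{n_k-1}$ tend to $0$.

Along $n=n_k$, (2.1) and Lemma 3.2(ii) show that the differences between $x_n,w_n,z_n,v_n,S_2^nz_n,x_{n+1}$ tend to $0$. Since $z_n\in H_2(w_n)$, Lemmas 3.2(ii), 3.1(ii) and 2.1(ii) give $\bar x\in\Omega$.

The same differences tend to $0$ along $n=n_k-1$. Thus $x_{n_k}-x_{n_k-1}\to0$, and $d_{n_k}\to0$ because $J$ is uniformly continuous on bounded sets. By the parameter conditions and (2.3),
$$b_{n_k}\to\langle Ju-J\hat u,\bar x-\hat u\rangle\le0.$$
Finally, (3.5) and the second inequality in (2.6) give $\Gamma_{n_k+1}<b_{n_k}+1/k$. Hence $L=0$, and $x_n\to\hat u$ by (2.1). ∎

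**Remark 3.1.** The condition $\sup\epsilon_n/\alpha_n<\infty$ can be replaced by $\ell_n/\alpha_n\to0$, as in [1, Remark 3.1], since then $\epsilon_nd_n/\alpha_n\to0$ directly. Taking $A_2=0$ in Theorem 3.1 and $S_2=I$ in Theorem 3.2 gives the corresponding forms of the two corollaries in [1].

**Remark 3.2.** Suppose that $A_1$ is uniformly continuous and pseudomonotone on all of $E$. Then the proofs also cover the printed choice $s_n=m_n$ on every run for which $\Omega\subset H_1(s_n)$ for all $n$, the inclusion on which [1] relies. The only change is in Lemma 3.1(ii): one obtains $z\in C$ from $w_k\in C$, and applies (C2) to $w_k$, using $Aw_k-As_k\to0$.

## 4. Implementability and Applicability

This section explains the three corrections.

The difficulty with $Q_n$ is immediate. In a Hilbert space with $p=2$, if $\bar\theta_n>0$ and $v_n\ne w_n$, then $Q_n$ is $C$ with an open ball removed. For instance, $C=\mathbf R$, $w_n=0$, $v_n=1$ and $\bar\theta_n=3$ give $Q_n=(-\infty,-1]\cup[\frac13,\infty)$.

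In both examples below we take $A_2=0$, $S_2=I$, $\theta_n=\bar\theta_n=\epsilon_n=0$ and $\gamma_n=\frac12$. Then $H_2(w_n)=Q_n=C$ and $v_n=w_n$. In both, $J$ is weakly sequentially continuous and $S_1^2=S_1$, so the asymptotic regularity hypotheses hold.

**Example 4.1.** *With $s_n=m_n$, both theorems fail, even under (C1)–(C4).*

Let $E$ be the Euclidean plane with $p=4$, so that $Jx=\|x\|^2x$. Let $C$ be the segment joining $e_\pm=(1,\pm\sqrt7)$, and put
$$S_1\equiv e_-,\qquad A_1(\xi,\eta)=(\xi+\eta+\kappa,\ 1-\xi),$$
where $\kappa$ is chosen below. The operator $A_1$ is affine and monotone. Its second coordinate vanishes on $C$, so $\mathrm{VI}(C,A_1)=C$ and $\Omega=\{e_-\}$.

Take $x_0=x_1=u=e_+$. If $x_n=e_+$, then $s:=m_n=J^{-1}(8,0)=(2,0)$. Choose $\mu_1$ with $\mu_1\max_CD(s,\cdot)<2$. The test (3.1) reads $\tau\le\mu_1D(s,y)/2$, so $\tau<1$. Neither $y$ nor $\tau$ depends on $\kappa$.

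The second coordinate of $A_1t$ is $\tau-1$. Hence
$$H_1(s)=\{(1,\eta)\in C:\ \kappa+(1-\tau)\eta\ge\kappa_0\}$$
for a number $\kappa_0$ independent of $\kappa$. Choose $\kappa=\kappa_0-(1-\tau)\sqrt7$. Then $H_1(s)=\{e_+\}$, and both printed algorithms produce the constant sequence $x_n=e_+\notin\Omega$.

**Example 4.2.** *Without (C4), both theorems fail, even when $m_n\in C$ for all $n$.*

Let $\nu$ be the measure $(1-|\omega|)\,d\omega$ on $[-1,1]$ plus a unit mass at $\omega=2$. Regard $X=L^2(\nu;\mathbf C)$ as a real Hilbert space. Let $F$ be multiplication by $i\omega$, a skew operator of norm $2$, and put $U(t)=e^{-tF}$. Let $u\equiv1$, and let $f$ be the indicator of $[-1,1]$. Then $U(t)f\rightharpoonup0$ as $t\to\infty$ by the Riemann–Lebesgue lemma. Also
$$\langle U(t)u,U(t')f\rangle=\int_{-1}^1(1-|\omega|)\cos((t-t')\omega)\,d\omega\ge0,\tag{4.1}$$
with value $1$ when $t=t'$.

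Take $E=X\oplus\mathbf R$, $p=2$, $C=\{(x,0):\|x\|\le3\}$, $S_1=I$, $\lambda_1=1$ and $\mu_1=\frac12$. We identify $x$ with $(x,0)$. For a uniformly continuous $\phi:C\to(0,1]$, put
$$A_1x=\Big(\phi(x)Fx,\ \sqrt{36-\phi(x)^2\|Fx\|^2}\Big)\qquad(x\in C),$$
and extend $A_1$ arbitrarily. On $C$ this operator is uniformly continuous and pseudomonotone, and it has constant norm. Moreover $0\in\Omega$. So (C1)–(C3) hold.

We construct the orbit first and $\phi$ afterwards. Starting from $x_0=x_1=u$, and given $\phi_n\in(0,\frac14]$, define
$$y_n=x_n-\phi_nFx_n,\qquad w_n=x_n-\frac{\phi_n\|Fx_n\|^2}{4\|Fy_n\|^2}Fy_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)w_n,\tag{4.2}$$
with $\alpha_n=0$ for Algorithm 3.1. The vectors $x_1,y_1,x_2,y_2,\dots$ are polynomials in $\omega$ of degrees $0,1,2,3,\dots$, so they are nonzero and distinct. Since $\|Fy_n\|^2=\|Fx_n\|^2+\phi_n^2\|F^2x_n\|^2$, on bounded sets we have
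$$x_{n+1}=x_n+\alpha_n(u-x_n)-\tfrac14\phi_nFx_n+O(\phi_n^2+\alpha_n\phi_n).$$
Up to $O(h^2)$, this is an Euler step for $x'=-Fx/4$ if $\phi_n=h$ and $\alpha_n\in\{0,h^2\}$. It is an Euler step for $x'=u-x$ if $\alpha_n=h$ and $\phi_n=h^2$.

Both flows are nonexpansive, so the errors on successive arcs add. Given a path from $u$ made of finite arcs of these flows, we can therefore choose $h$ arc by arc, tending to $0$, so that $x_n$ follows the path within distance $\frac18$. We use the following paths.

- For Algorithm 3.1, follow $U(t)u$ for $t\ge0$. The value of $x_n$ at the atom then follows $e^{-2it}$ within $\frac18$, so $\{x_n\}$ does not converge weakly.
- For Algorithm 3.2, in round $k=1,2,\dots$, move halfway to $u$ and then apply $U(t)$ for $0\le t\le k$. Then $\alpha_n\to0$, and $\sum\alpha_n=\infty$ because each round contributes at least $\log2$. In round $k+1$, every point of the path is a convex combination of vectors $U(t)u$ in which some $t\ge k$ has weight at least $\frac14$.

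In both cases (4.1) gives times $t_n\to\infty$ with $\langle x_n,U(t_n)f\rangle\ge\frac18$ for large $n$. So the bounded sequence $\{x_n\}$ has no strong cluster point, and neither does $\{y_n\}$. The paths have norm at most $\sqrt2$, so $x_n,y_n,w_n\in C$.

The set $P=\{x_n,y_n:n\ge1\}$ is thus closed and discrete. Let $\psi$ be a sum of Lipschitz tent functions with disjoint supports, centred at the points of $P$, with height $\phi_n$ at $x_n$ and at $y_n$. Since $\phi_n\to0$, the sum converges uniformly. Hence $\phi=\min\{1,\psi+\operatorname{dist}(\cdot,P)\}$ is positive and uniformly continuous, and $\phi(x_n)=\phi(y_n)=\phi_n$.

For this $\phi$ we have $m_n=s_n=x_n$, and (3.1) accepts $\tau=1$ because $F$ is skew. The algorithms therefore reduce to (4.2). The first does not converge weakly, and the second does not converge strongly.

## 5. Conclusions

With the three corrections listed in the Introduction, each convergence theorem of [1] follows from one descent inequality and one lemma on the cuts, under the original parameter conditions. Choosing indices near the upper limit of the Bregman distance removes the case distinction from the strong convergence proof. It also controls the preceding iteration, as the inertial term requires.

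## References

1. L.-C. Ceng, Y.-L. Cui, S.-L. Cao, B. Li, C.-S. Wang, H.-Y. Hu, Parallel subgradient-like extragradient approaches for variational inequality and fixed point problems with Bregman relatively asymptotical nonexpansivity, Preprints (2023), doi:10.20944/preprints202307.2083.v1.
2. G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12 (1976) 747–756.
3. D.V. Thong, D.V. Hieu, Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems, Numer. Algorithms 80 (2019) 1283–1307.
4. Y.R. He, A new double projection algorithm for variational inequalities, J. Comput. Appl. Math. 185 (2006) 166–173.
5. A.N. Iusem, M. Nasri, Korpelevich's method for variational inequality problems in Banach spaces, J. Global Optim. 50 (2011) 59–76.
6. S. Reich, D.V. Thong, Q.L. Dong, X.H. Li, V.T. Dung, New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, Numer. Algorithms 87 (2021) 527–549.
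7. G.Z. Eskandani, R. Lotfikar, M. Raeisi, Hybrid projection methods for solving pseudo-monotone variational inequalities in Banach spaces, Fixed Point Theory, as cited in [1].
8. P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.
9. K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, arXiv:1202.1628.
10. H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979.
11. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
12. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.
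13. F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Problems 24 (2008) 055008.
14. G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993) 538–543.
15. R.W. Cottle, J.C. Yao, Pseudo-monotone complementarity problems in Hilbert space, J. Optim. Theory Appl. 75 (1992) 281–295.
16. T.H. Kim, H.K. Xu, Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups, Nonlinear Anal. 64 (2006) 1140–1152.
17. P.T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. 176 (2018) 399–409; corrigendum, 185 (2020) 300–301.
18. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020) 491–508.
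19. N. Hadjisavvas, S. Schaible, Quasimonotone variational inequalities in Banach spaces, J. Optim. Theory Appl. 90 (1996) 95–111.
20. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.
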